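# Necessary and sufficient conditions for a strong minimum in variational problems with Diophantine delays when the Weierstrass condition degenerates at finitely many wells

Claude

*Autonomous unpublished manuscript*

*We study an extremal of a variational problem with several constant delays along which the Weierstrass condition degenerates on a sufficiently long interval. The degeneracy is assumed to occur at finitely many separated velocity profiles (wells), away from which the condition holds in strengthened form. The integrand is smooth and of polynomial growth, and the velocity of the extremal and the wells have bounded variation. For almost every system of three or more delays, we prove that such an extremal is a strong local minimum if and only if its wells give a weak local minimum in a problem with constant mixing weights. For almost every system of two or more delays, we characterize a strong minimum with quadratic growth by explicit second-order conditions. Examples show that the first criterion fails for every system of one or two delays, and that the arithmetic assumption used for sufficiency in the second cannot be weakened.*

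## 1. Introduction and problem statement

Let $0=h_0<h_1<\dots<h_m$, with the unit of time chosen so that $h_1=1$. Write $v[t]=(v(t-h_0),\dots,v(t-h_m))$ and $I=[0,T]$. We consider the problem

$$S(x)=\int_I L(t,x[t],\dot x[t])\,dt\to\min, \tag{1.1}$$

$$x(t)=\varphi(t),\quad t\in[-h_m,0],\qquad x(T)=x_T\in\mathbb R^n. \tag{1.2}$$

The integrand $L(t,X,V)$ is of class $C^4$. For some $p\ge2$ and for $X$ in bounded sets, it satisfies

$$|L_X|+|L_V|\le C(1+|V|^p). \tag{1.3}$$

Admissible functions are Lipschitz functions satisfying (1.2). A *variation* is a Lipschitz function $z:I\to\mathbb R^n$ with $z(0)=z(T)=0$. Vector functions given on $I$ are extended by zero. The norm in $BV$ is the supremum norm plus the essential variation.

Fix an extremal $\bar x$, that is, an admissible function with zero first variation, and assume that $\dot{\bar x}\in BV[-h_m,T]$. Put $\Delta S(z)=S(\bar x+z)-S(\bar x)$. The extremal is a *strong local minimum* if $\Delta S(z)\ge0$ whenever $\|z\|_\infty$ is small. It has *quadratic growth* if $\Delta S(z)\ge c\|z\|_\infty^2$ for such $z$, with $c>0$. No smallness of $\dot z$ is required.

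With a bar denoting evaluation along $\bar x$, set

$$\ell(t,Z,U)=L(t,\bar x[t]+Z,\dot{\bar x}[t]+U)-\bar L(t)-\bar L_X(t)Z-\bar L_V(t)U,$$

$$H(z,u)=\int_I\ell(t,z[t],u[t])\,dt,\qquad E(u)=H(0,u). \tag{1.4}$$

Thus $\Delta S(z)=H(z,\dot z)$, and $E$ is the integral of the Weierstrass function. The $L^2$ gradient of $H$ with respect to $z$ is

$$H_z(z,u)(t)=\sum_{j:\ t+h_j\le T}\ell_{Z_j}(t+h_j,z[t+h_j],u[t+h_j]),$$

and $H_u$ is defined in the same way.

The following results are the starting point of this work.

(a) At a strong local minimum the Weierstrass condition holds in the integral form

$$E(u)\ge0\qquad\text{for all }u\in L^\infty(I,\mathbb R^n). \tag{1.5}$$

See [4–7] for the maximum principle and relaxation with incommensurable delays.

(b) For one delay, Mardanov, Melikov and Hajiyeva [1], extending [2], considered the case in which the pointwise Weierstrass condition becomes an equality at two oppositely directed vectors. They found further necessary conditions, among them an equality that holds when the degeneracy occupies an interval.

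(c) Without delays, the theory of quadratic conditions is developed in [8], and singular controls are treated in [9–11]. Ioffe [12] obtained second-order necessary conditions for a strong minimum by mixing finitely many controls with constant weights. Sufficient conditions that apply to some degenerate extremals, in terms of a differential inequality for an unknown matrix function, are given in [3].

The conditions in (b) can reject a degenerate extremal, but they cannot confirm that it is a minimum. Our aim is to obtain conditions that decide the question. We know of no earlier criterion of this kind for problems with delays in which the Weierstrass condition degenerates on an interval.

Let $\eta_0=0,\eta_1,\dots,\eta_k\in BV(I,\mathbb R^n)$ satisfy $E(\eta_i)=0$. We call these functions *wells*. Under (1.5) they minimize $E$, so $H_u(0,\eta_i)=0$. For sufficiency we use two assumptions.

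**(H1)** There are $d>0$ and an interval $J=[\bar t_0,\bar t_1]\subset I$ of length at least $1+h_m$ such that all wells vanish outside $J$, and $|\eta_i-\eta_l|\ge d$ on $J$ for $i\ne l$.

**(H2)** There is $c>0$ such that, for all $u\in L^\infty$,

$$E(u)\ge c\int_I(\rho^2+\rho^p)\,dt,\qquad \rho(t)=\min_i|u[t]-\eta_i[t]|.$$

Assumption (H2) is the strengthened Weierstrass condition, with the distance to zero replaced by the distance to the nearest well.

The answer depends on the arithmetic of the delays. For integers $q$ put

$$\delta(q)=\max_j\operatorname{dist}(qh_j,\mathbb Z),\qquad \kappa_1=\liminf_{q\to\infty}q\,\delta(q),\qquad \kappa_2=\liminf_{q\to\infty}q^2\delta(q).$$

We also use the following condition.

**(D)** There are $c>0$ and $s\in(0,1)$ such that $\delta(q)\ge cq^{-s}$ for all $q\ge1$.

Condition (D) implies $\kappa_1=\infty$, and $\kappa_1>0$ implies $\kappa_2=\infty$. The following facts are classical [13].

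- If $m\ge3$, then (D) holds for almost every $(h_2,\dots,h_m)$, by the Borel–Cantelli lemma. By Schmidt's theorem it also holds whenever $1,h_2,h_3$ are algebraic and linearly independent over $\mathbb Q$.
- If $m=2$, then $\kappa_1=0$ and $\kappa_2=\infty$ for almost every $h_2$, by Khintchine's theorem.
- If $m\le2$, then always $\kappa_1\le1$, by Dirichlet's theorem.

Our main result is Theorem 7.1. Under (H1), (H2) and (D), it reduces strong minimality exactly to weak minimality in an auxiliary problem. That problem has finitely many scalar weights, and each of its terms satisfies the strengthened Legendre condition. Theorem 6.1 characterizes quadratic growth explicitly under (H1), (H2), $\kappa_2=\infty$ and $\kappa_1\in\{0,\infty\}$. Theorem 7.2 shows that, under (H1), (H2), (D) and $J=I$, the degeneracy survives every small perturbation satisfying one scalar equation per well.

The paper is arranged as follows. Section 2 introduces the special variations, and Section 3 estimates their oscillating parts. Section 4 gives the increment formula. Necessary conditions are proved in Section 5, and the two criteria in Sections 6 and 7. Section 8 contains examples and a discussion.

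## 2. Special variations of the extremal and two lemmas

Let $\Sigma=\{\lambda\in\mathbb R^{k+1}:\lambda_i\ge0,\ \sum\lambda_i=1\}$. A *mixture* consists of $\lambda\in\Sigma$ and $u_0,\dots,u_k\in L^\infty(I,\mathbb R^n)$ such that $z(t)=\int_0^t\sum_i\lambda_iu_i$ vanishes at $T$. Its cost is

$$\Phi(\lambda,u_0,\dots,u_k)=\sum_i\lambda_iH(z,u_i). \tag{2.1}$$

The weights do not depend on $t$. The cost vanishes when $u_i=\eta_i$ and $\lambda$ belongs to the nonempty polytope

$$\Lambda=\Big\{\lambda\in\Sigma:\ \sum_i\lambda_i\eta_i=0\Big\}.$$

Let $\mathcal A$ be the set of indices $i$ such that $\lambda_i>0$ for some $\lambda\in\Lambda$.

A *labelling* is a measurable 1-periodic function $\sigma:\mathbb R\to\{0,\dots,k\}$. For a family of functions $v_0,\dots,v_k$, write $v_\sigma(t)=v_{\sigma(t)}(t)$. Let $\chi_i$ be the indicator of $\{\sigma=i\}$, and let $\lambda_i(\sigma)$ be its mean. Put $f_i=\chi_i-\lambda_i(\sigma)$, and let $F_i$ be the periodic primitive of $f_i$ with mean zero. Define

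$$P=\sum_{j=1}^m\operatorname{meas}\{t\in[0,1]:\sigma(t-h_j)\ne\sigma(t)\},\qquad a_{il}=\int_0^1F_if_l\,dt=-a_{li},$$

$$\beta=\max_i\|F_i\|_\infty,\qquad \beta_1=\max_{i,l,t}\Big|\int_0^t(F_if_l-a_{il})\Big|.$$

Integration by parts gives, for $v\in BV$ and $t\in I$,

$$\Big|\int_0^tf_iv\Big|\le C\beta\|v\|_{BV},\qquad \Big|\int_I(F_if_l-a_{il})v\Big|\le C\beta_1\|v\|_{BV}. \tag{2.2}$$

We shall write velocities as $\eta_\sigma+w$ and measure them by

$$N=N(\sigma,w)=P+\int_I(|w|^2+|w|^p)\,dt.$$

Let $Y$ be the set of $t\in I$ at which $|w[t]|>1$, or $\sigma(t-h_j)\ne\sigma(t)$ for some $j$. Then

$$\int_Y(1+|w[t]|^p)\,dt\le CN,\qquad (\chi_iv)[t]=\chi_i(t)\,v[t]\quad\text{for }t\notin Y\text{ and every }v. \tag{2.3}$$

Given $\lambda\in\Sigma$, divide $[0,1)$ into intervals of lengths $\lambda_i$, in any order, and let $\sigma_0$ equal $i$ on the $i$th interval. The labelling $\sigma(t)=\sigma_0(qt)$ satisfies

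$$P\le m(k+1)\delta(q),\qquad \beta\le C/q,\qquad \beta_1\le C/q^2,\qquad a_{il}(\sigma)=a_{il}(\sigma_0)/q. \tag{2.4}$$

The first lemma uses simultaneous approximation of the delays, as in [6, 7].

**Lemma 2.1.** *For arbitrary delays and every mixture, there are variations $z_\nu\to z$ uniformly such that $\Delta S(z_\nu)\to\Phi$.*

**Proof.** By Dirichlet's theorem, choose $q\to\infty$ with $\delta(q)\to0$, and take $\sigma$ as in (2.4). Then $\chi_i\to\lambda_i$ weakly-star and $P\to0$. The variations with derivative $u_\sigma-T^{-1}\int_Iu_\sigma$ converge uniformly to $z$. Their increments equal

$$\sum_i\int_I\chi_i\,\ell(t,z[t],u_i[t])\,dt+o(1),$$

which tends to $\Phi$. ∎

Assume (H1). Given $u\in L^\infty$, say that $t\in J$ has *type* $i$ if $|u(t)-\eta_i(t)|<d/4$. A point has at most one type. A labelling is *adapted* to $u$ if it equals $i$ at the points of type $i$ in $[\bar t_0,\bar t_0+1)$.

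The *nearest labelling* of $u$ selects, on $[\bar t_0,\bar t_0+1)$, the least index minimizing $|u(t)-\eta_i(t)|$. It is adapted to every $u'$ with $\|u'-u\|_\infty\le d/4$.

A superscript $i$ on a derivative of $\ell$ will mean evaluation at $(t,0,\eta_i[t])$. Put

$$A_i(y,y')=\int_I\ell^i_{UU}(y[t],y'[t])\,dt.$$

The next estimate is an analogue of the Peierls condition for lattice models [14].

**Lemma 2.2.** *Under (H1) and (H2), there is $c_0>0$ such that*

$$E(u)\ge c_0N(\sigma,u-\eta_\sigma) \tag{2.5}$$

*whenever $\sigma$ is adapted to $u$. Moreover, $A_i(y,y)\ge2c_0\|y\|_2^2$.*

**Proof.** Put $w=u-\eta_\sigma$, $B=\{t\in J:\rho(t)\ge d/4\}$ and $B'=J\cap(B+\mathbb Z)$. Then $\operatorname{meas}B'\le C\int_I\rho^2$.

If $t\in J\setminus B$, all the points $t-h_j$ that lie in $J$ have the same type, namely the index attaining $\rho(t)$. If $t\in J\setminus B'$, we can therefore descend to $[\bar t_0,\bar t_0+1)$ by steps of length $h_1=1$ without changing the type. Hence $t$ has type $\sigma(t)$, and $|w(t)|\le\rho(t)$. The last inequality also holds outside $J$, while $|w|\le\rho+C$ on $B'$.

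For $t\in[\bar t_1-1,\bar t_1]$, all the points $t-h_j$ lie in $J$. If neither $t$ nor $t-h_j$ belongs to $B'$, their labels agree. Thus $P\le C\operatorname{meas}B'$. We conclude that $N\le C\int_I(\rho^2+\rho^p)$, and (2.5) follows from (H2).

For the last assertion, take $\sigma\equiv i$ and $u=\eta_i+\varepsilon y$ with bounded $y$, let $\varepsilon\to0$, and use density. ∎

For a variation $z$ with $\|z\|_\infty\le1$ and the nearest labelling of $\dot z$, (1.3) gives $|\Delta S(z)-E(\dot z)|\le C\|z\|_\infty(1+N)$. Consequently, under (H1) and (H2),

$$\|z\|_\infty\to0\ \text{ and }\ \limsup\Delta S(z)\le0\quad\text{imply}\quad N(\sigma,\dot z-\eta_\sigma)\to0. \tag{2.6}$$

## 3. Estimates for the oscillating part of a variation

The estimates of this section hold uniformly over all measurable labellings.

**Lemma 3.1.** *As $P\to0$, the following hold.*

*(i) If $\kappa_2=\infty$, then $\beta^2+\beta_1=o(P)$.*

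*(ii) If $0<\kappa_1\le\infty$, then $|a_{il}|\le(C/\kappa_1+o(1))P$, where $C$ depends only on $m$.*

**Proof.** In both cases $\delta(q)>0$ for $q\ne0$. Let $f$ be one of the $f_i$. Since $\|f-f(\cdot-h_j)\|_{L^1(0,1)}\le P$, its Fourier coefficients satisfy

$$|\hat f(q)|\le P/(4\delta(q)),\qquad q\ne0. \tag{3.1}$$

If $P=0$, then $f=0$. Assume that $P>0$.

Differences of translates of $f$ take only the values $0,\pm1$. Therefore

$$\|f-f(\cdot-\nu h_j)\|_2^2=\|f-f(\cdot-\nu h_j)\|_1\le\nu P.$$

Average this over $0\le\nu<M=\lceil1/\varepsilon\rceil$. If $\operatorname{dist}(qh_j,\mathbb Z)>\varepsilon$, the average of $|1-e^{2\pi\mathrm i\nu qh_j}|^2$ is at least $2-1/(M\varepsilon)\ge1$. Parseval's identity and summation over $j$ give

$$\sum_{\delta(q)>\varepsilon}|\hat f(q)|^2\le mP/\varepsilon. \tag{3.2}$$

Put $\varepsilon_r=2^rP$. Divide the nonzero integers into the classes $B_0=\{\delta(q)\le\varepsilon_0\}$ and $B_r=\{\varepsilon_{r-1}<\delta(q)\le\varepsilon_r\}$, $r\ge1$. By (3.1), (3.2) and $\|f\|_2\le1$,

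$$\|\hat f\|_{l^4(B_r)}\le C2^{-3r/4}. \tag{3.3}$$

Let $q_*(\varepsilon)$ be the least positive integer $q$ with $\delta(q)\le\varepsilon$. The set $\{q:\delta(q)\le\varepsilon\}$ contains zero, and its elements are at least $q_*(2\varepsilon)$ apart. Hence, for $\alpha=4/3$ and $\alpha=2$,

$$\Big(\sum_{q\ne0,\ \delta(q)\le\varepsilon}|q|^{-\alpha}\Big)^{1/\alpha}\le\frac C{q_*(2\varepsilon)}. \tag{3.4}$$

We prove (i). Hölder's inequality, (3.3) and (3.4) yield

$$\sum_{q\ne0}\frac{|\hat f(q)|}{|q|}\le C\Theta,\qquad \Theta:=\sum_{r\ge0}\frac{2^{-3r/4}}{q_*(4\varepsilon_r)}=\sqrt P\sum_{r\ge0}\frac{2^{-r/4}}{\sqrt{\varepsilon_r}\,q_*(4\varepsilon_r)}. \tag{3.5}$$

Since $\varepsilon\,q_*(\varepsilon)^2\ge\delta(q_*)q_*^2$, this quantity is bounded below for all $\varepsilon>0$ and tends to infinity as $\varepsilon\to0$. Dominated convergence gives $\Theta=o(\sqrt P)$. Thus $\beta^2=o(P)$.

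Expanding $F_if_l$ in a Fourier series, we get

$$\beta_1\le C\max_{i,l}\sum\frac{|\hat f_i(q)|\,|\hat f_l(q')|}{|q|\,|q+q'|},$$

where $q$, $q'$ and $q+q'$ are nonzero. Suppose first that $q\in B_r$, $q'\in B_{r'}$ and $r\le r'$. Then $\delta(q+q')\le2\varepsilon_{r'}$. For fixed $q$, the sum of $|\hat f_l(q')|/|q+q'|$ over $B_{r'}$ is therefore at most $C2^{-3r'/4}/q_*(4\varepsilon_{r'})$. By (3.5), these terms contribute at most $C\Theta^2$.

If $r>r'$, use

$$\frac1{|q|\,|q+q'|}\le\frac1{|q'|\,|q+q'|}+\frac1{|q|\,|q'|}.$$

The first term is the preceding case with the roles exchanged. The second is controlled by (3.5). Hence $\beta_1\le C\Theta^2=o(P)$.

For (ii), Parseval's identity and Hölder's inequality with exponents $4,4,2$ give

$$|a_{il}|\le C\sum_{r\ge0}\frac{2^{-3r/2}}{q_*(2\varepsilon_r)}=CP\sum_{r\ge0}\frac{2^{-r/2}}{\varepsilon_r\,q_*(2\varepsilon_r)}.$$

Here $\varepsilon q_*(\varepsilon)$ is bounded below, and its lower limit at zero is at least $\kappa_1$. This proves (ii). ∎

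The next proof adapts the summation of discrepancies over dyadic scales used by Laczkovich [15] and by Marks and Unger [16] for equidecompositions.

**Lemma 3.2.** *Under (D), every labelling satisfies $\beta\le CP$.*

**Proof.** Let $\Psi$ be the periodic function equal to $\frac12-t$ on $[0,1)$. Then $F_i=\Psi*f_i$ on $\mathbb R/\mathbb Z$. The inequalities of Koksma and Erdős–Turán [17, Chapter 2] give, for the empirical measure $\pi$ of any finite sequence and any $K\ge1$,

$$\|\Psi*\pi\|_\infty\le C\Big(\frac1K+\sum_{1\le q\le K}\frac{|\hat\pi(q)|}q\Big).$$

Choose $\tau>1$ with $s\tau<1$, and an integer $r$ with $r(1-s\tau)>\tau$. Let $\pi_M$ be the $r$-fold convolution of the empirical measure of the points $\sum_{j\ge1}\nu_jh_j$, $0\le\nu_j<M$. For $1\le q\le M^\tau$,

$$|\hat\pi_M(q)|\le(2M\delta(q))^{-r}\le CM^{-r(1-s\tau)}.$$

Thus $\|\Psi*\pi_M\|_\infty\le CM^{-\tau}$. Also $\|f_i-\pi_M*f_i\|_1\le CMP$. The identity

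$$\pi_M*F_i-\pi_{2M}*F_i=(\Psi*\pi_M)*(f_i-\pi_{2M}*f_i)-(\Psi*\pi_{2M})*(f_i-\pi_M*f_i)$$

bounds its left side uniformly by $CM^{1-\tau}P$. Since $\pi_1*F_i=F_i$ and $\pi_M*F_i\to0$ uniformly, summation over $M=1,2,4,\dots$ proves the lemma. ∎

## 4. Formula for the increment of the functional

Put

$$D_i=H_z(0,\eta_i)\in BV,\qquad g_{il}=\int_ID_i\cdot\eta_l\,dt,\qquad G_{il}=g_{il}-g_{li},$$

and consider the equality

$$\sum_i\lambda_iD_i(t)=0\quad\text{a.e. on }I,\ \text{ for every }\lambda\in\Lambda. \tag{4.1}$$

**Lemma 4.1.** *Let $b_i,v_i$ lie in a bounded subset of $BV$, and let $\zeta$ be Lipschitz with $\dot\zeta=\sum_lf_lv_l+r$. Then*

$$\sum_i\int_If_i\,b_i\cdot\zeta=-\sum_{i,l}a_{il}\int_Ib_i\cdot v_l+O\big(\beta_1+\beta\|\zeta\|_\infty+\beta\|r\|_1\big).$$

**Proof.** Write $f_i\zeta=(F_i\zeta)'-\sum_lF_if_lv_l-F_ir$. Multiply by $b_i$ and integrate. Integrate the first term by parts, apply (2.2) to the second, and estimate the third directly. ∎

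**Lemma 4.2.** *Assume (4.1). Let $z$ be a variation and $\sigma$ a labelling. Put $w=\dot z-\eta_\sigma$ and suppose that*

$$\gamma^2:=\|z\|_\infty^2+N(\sigma,w)+\beta^2\le1.$$

*Write $\lambda(\sigma)=\bar\lambda+\mu$, where $\bar\lambda$ is the nearest point of $\Lambda$. Then $|\mu|\le C\gamma$, and*

$$\begin{aligned}\Delta S(z)={}&E(\dot z)+\sum_i\mu_i\int_ID_i\cdot z\,dt-\sum_{i,l}a_{il}g_{il}\\&+\sum_i\int_I\chi_i\Big\{\ell^i_{ZU}(z[t],w[t])+\tfrac12\ell^i_{ZZ}(z[t],z[t])\Big\}dt+O(\gamma^3+\beta\gamma+\beta_1).\end{aligned} \tag{4.2}$$

**Proof.** By (2.2), uniformly in $t$,

$$\int_0^t\sum_i\lambda_i(\sigma)\eta_i=z(t)-\int_0^t\sum_if_i\eta_i-\int_0^tw=O(\gamma). \tag{4.3}$$

Hoffman's lemma [18] bounds the distance to a nonempty polyhedron by a constant times the residual of the finite linear system defining it. The left side of (4.3) is a linear map of finite rank applied to $\lambda(\sigma)$, and its zero set in $\Sigma$ is $\Lambda$. Hence $|\mu|\le C\gamma$.

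For $t\notin Y$ and $i=\sigma(t)$, Taylor's formula gives

$$\begin{aligned}\ell(t,z[t],\dot z[t])-\ell(t,0,\dot z[t])={}&\ell^i_Zz[t]+\ell^i_{ZU}(z[t],w[t])+\tfrac12\ell^i_{ZZ}(z[t],z[t])\\&+O(\gamma^3+\gamma|w[t]|^2).\end{aligned}$$

On $Y$, the left side and the three principal terms have integrals $O(\gamma^3)$, by (1.3) and (2.3). Using (2.3) again and then (4.1), we obtain

$$\sum_i\int_I\chi_i\ell^i_Zz[t]\,dt=\sum_i\int_I\chi_iD_i\cdot z\,dt+O(\gamma^3)=\sum_i\int_I(\mu_i+f_i)D_i\cdot z\,dt+O(\gamma^3).$$

It remains to apply Lemma 4.1 with $b_i=D_i$, $v_l=\eta_l$ and $r=w+\sum_l\mu_l\eta_l$. ∎

## 5. Necessary conditions for a minimum in the presence of degeneracy

We introduce the following condition of weak minimality for the functional (2.1).

**(R)** There is $\varepsilon>0$ such that $\Phi\ge0$ for all mixtures with $\operatorname{dist}(\lambda,\Lambda)<\varepsilon$ and $\max_i\|u_i-\eta_i\|_\infty<\varepsilon$.

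For $\lambda\in\Lambda$, $\mu\in\mathbb R^{k+1}$ and $y_0,\dots,y_k\in L^2(I,\mathbb R^n)$, put

$$z(t)=\int_0^t\sum_i(\mu_i\eta_i+\lambda_iy_i). \tag{5.1}$$

Call the triple $(\lambda,\mu,y)$ *critical* if $z(T)=0$ and $\mu_i\ge0$ for $i\notin\mathcal A$. Define

$$Q_i(z,y_i)=A_i(y_i,y_i)+\int_I\big\{2\ell^i_{ZU}(z[t],y_i[t])+\ell^i_{ZZ}(z[t],z[t])\big\}dt,$$

$$\Omega(\lambda,\mu,y)=\sum_i\lambda_iQ_i(z,y_i)+2\sum_i\mu_i\int_ID_i\cdot z\,dt.$$

For $\lambda=(1,0,\dots,0)$ and $\mu=0$, this is the usual second variation.

**Theorem 5.1.** *Let $\bar x$ be a strong local minimum. For arbitrary delays and wells:*

*(i) conditions (R) and (4.1) hold;*

*(ii) $\Omega\ge0$ on critical triples, and if $\bar x$ has quadratic growth, then $\Omega>0$ whenever $z\not\equiv0$;*

*(iii) if $\kappa_1<\infty$, then $|G_{il}|\le C^*\kappa_1$ for $i,l\in\mathcal A$, where $C^*$ depends only on $\ell(\cdot,0,\cdot)$, the wells, the delays and $T$.*

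**Proof.** (i) Condition (R) follows from Lemma 2.1. For $\lambda\in\Lambda$ and a variation $z$, take $u_i=\eta_i+\varepsilon\dot z$. Since $H_u(0,\eta_i)=0$,

$$\Phi=\varepsilon\int_I\sum_i\lambda_iD_i\cdot z\,dt+O(\varepsilon^2).$$

Both signs of $\varepsilon$ are allowed, so (4.1) follows. This argument uses only (R) and (1.5).

(ii) It suffices to consider bounded $y_i$, since these can be approximated in $L^2$ with their integrals preserved. Choose $\lambda^*\in\Lambda$ positive on $\mathcal A$. Add a multiple of $\lambda^*$ to $\mu$ so that all components become nonnegative, and then subtract a multiple of $\lambda$ so that their sum becomes zero. By (4.1), this changes neither $z$ nor $\Omega$. Now $\lambda+\varepsilon\mu\in\Sigma$ for small $\varepsilon>0$.

With these weights, take $u_i=\eta_i+\varepsilon\lambda_iy_i/(\lambda_i+\varepsilon\mu_i)$ if $\lambda_i>0$, and $u_i=\eta_i$ otherwise. The trajectory of this mixture is $\varepsilon z$, and its cost is $\frac12\varepsilon^2\Omega+o(\varepsilon^2)$. Lemma 2.1 gives $\Omega\ge0$. Under quadratic growth it gives $\Omega\ge2c\|z\|_\infty^2$.

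(iii) Take $\sigma=\sigma_0(q\,\cdot)$ as in (2.4), with weights $\lambda^*$. Let $\dot z=\eta_\sigma+w$, where $w$ is the constant for which $z(T)=0$. By (2.2), $|w|+\|z\|_\infty=O(1/q)$. Shifting the labels cyclically, we find

$$\sum_{r=0}^kE(\eta_{\sigma+r}+w)=\sum_iE(\eta_i+w)+O(P)=O(q^{-2}+\delta(q)).$$

Every term on the left is nonnegative by (1.5). Hence $E(\dot z)\le C(q^{-2}+\delta(q))$, where $C$ depends only on the data listed in (iii).

Let $q\to\infty$ with $q\delta(q)\to\kappa_1$. In (4.2) we have $\mu=0$ and $\gamma^2=O(1/q)$, and the last integrals are $O(q^{-2})$. Therefore

$$0\le q\,\Delta S(z)\le C\kappa_1-\sum_{i,l}a_{il}(\sigma_0)g_{il}+o(1).$$

Replacing $\sigma_0(t)$ by $\sigma_0(-t)$ reverses the sign of the sum. Its absolute value is thus at most $C\kappa_1$.

Since $\sum_i\lambda_i^*g_{il}=\sum_l\lambda_l^*g_{il}=0$, the sum equals

$$\sum_{i\text{ before }l}\lambda_i^*\lambda_l^*g_{il}+\frac12\sum_i(\lambda_i^*)^2g_{ii},$$

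where the order is that of the intervals defining $\sigma_0$. Exchanging two adjacent intervals $i,l$ changes it by $\pm\lambda_i^*\lambda_l^*G_{il}$. This proves (iii). ∎

**Remark 5.1.** Let $m=1$, and let $\eta_1,\eta_2$ equal $\eta$ and $\frac{\lambda}{\lambda-1}\eta$ on a short interval of degeneracy and vanish elsewhere. The scalar product of (4.1) with $\eta$ is then the equality of [1, Theorem 5.1(i)], proved there under weaker smoothness. For $\kappa_1=0$, part (iii) is an integral analogue of Goh's condition [9].

## 6. A criterion for a strong minimum with quadratic growth

**Theorem 6.1.** *Assume (H1), (H2) and $\kappa_2=\infty$. There is $c_*>0$, depending only on $c_0$, $k$ and $m$, such that $\bar x$ is a strong local minimum with quadratic growth whenever:*

*(a) equality (4.1) holds;*

*(b) $\Omega>0$ on every critical triple with $z\not\equiv0$;*

*(c) $|G_{il}|\le c_*\kappa_1$ for all $i,l\in\mathcal A$.*

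*If $\kappa_1=0$ or $\kappa_1=\infty$, these conditions are also necessary. In particular, they are necessary and sufficient for almost every system of $m\ge2$ delays.*

Condition (c) is an equality when $\kappa_1=0$, and is void when $\kappa_1=\infty$.

**Proof.** Necessity is contained in Theorem 5.1. For sufficiency we normalize a sequence of competitors and pass to weak limits, following the general scheme used, for example, in [19].

Suppose that there are nonzero variations $z$ with $\|z\|_\infty\to0$ and $\Delta S(z)\le o(\|z\|_\infty^2)$. We omit the index of the sequence. Let $\sigma$ be the nearest labelling of $u=\dot z$, and use the notation of Lemma 4.2. By (2.6) and Lemma 3.1,

$$\gamma\to0,\qquad \beta=o(\gamma),\qquad \beta_1=o(\gamma^2).$$

The remainder in (4.2) is therefore $o(\gamma^2)$.

*Step 1: the limit triple.* Along a subsequence, $\lambda(\sigma)\to\lambda\in\Lambda$, $\mu/\gamma\to\mu^0$, and each $\chi_iw/\gamma$ converges weakly in $L^2$. The last limit is zero if $\lambda_i=0$, because $\|\chi_iw/\gamma\|_1\le\|\chi_i\|_2$. We may thus write it as $\lambda_iy_i$.

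Since $\beta\to0$, we have $\chi_i\to\lambda_i$ weakly-star. By (2.3), $\chi_i\,w[\cdot]/\gamma\to\lambda_iy_i[\cdot]$ weakly in $L^2$. By (4.3), $z/\gamma$ converges uniformly to the function $z^0$ associated with $(\lambda,\mu^0,y)$ in (5.1). For $i\notin\mathcal A$ we have $\mu_i=\lambda_i(\sigma)\ge0$. Hence this triple is critical.

*Step 2: the Weierstrass term.* Fix $\phi_0,\dots,\phi_k\in L^\infty$. Let $\phi=0$ on $\bigcup_j(Y-h_j)$, and $\phi=\phi_\sigma$ elsewhere. Then $\phi[t]=0$ on $Y$, and $\chi_i(t)\phi[t]=(\chi_i\phi)[t]$ on all of $I$. Taylor's formula gives

$$\begin{aligned}E(u)-E(u-\gamma\phi)=\sum_i\int_I\chi_i\Big\{&\gamma\,\ell^i_U\phi[t]+\gamma\,\ell^i_{UU}(w[t],\phi[t])\\&-\tfrac12\gamma^2\ell^i_{UU}(\phi[t],\phi[t])\Big\}dt+O(\gamma^3).\end{aligned}$$

The first term integrates to $\gamma\int_IH_u(0,\eta_i)\cdot\chi_i\phi=0$. Also, $\phi[t]=\phi_{\sigma(t)}[t]$ outside a set of measure $O(\gamma^2)$.

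For small $\gamma$, the labelling $\sigma$ is adapted to $u-\gamma\phi$, so $E(u-\gamma\phi)\ge c_0P$. Consequently,

$$\liminf\frac{E(u)-c_0P}{\gamma^2}\ge\sum_i\lambda_i\Big\{A_i(y_i,\phi_i)-\tfrac12A_i(\phi_i,\phi_i)\Big\}.$$

Letting $\phi_i\to y_i$ in $L^2$, we may replace the right side by $\frac12\sum_i\lambda_iA_i(y_i,y_i)$.

*Step 3: the oscillating term.* By antisymmetry, $\sum a_{il}g_{il}=\frac12\sum a_{il}G_{il}$. If $l\notin\mathcal A$, then $|a_{il}|\le2\beta\lambda_l(\sigma)=o(\gamma^2)$. For pairs in $\mathcal A$ we use (c), together with Lemma 3.1(ii) when $\kappa_1>0$. If $c_*$ is small enough, this gives

$$\Big|\sum_{i,l}a_{il}g_{il}\Big|\le\frac{c_0}2P+o(\gamma^2).$$

*Step 4: conclusion.* Substitution in (4.2) yields

$$0\ge\frac12\,\Omega(\lambda,\mu^0,y)+\frac{c_0}2\limsup\frac P{\gamma^2}.$$

By (b), $z^0=0$. Then $\Omega=\sum_i\lambda_iA_i(y_i,y_i)\ge0$, so $P=o(\gamma^2)$ as well. Formula (4.2) and Lemma 2.2 now give

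$$\Delta S(z)=E(u)+o(\gamma^2)\ge c_0N+o(\gamma^2)=(c_0+o(1))\gamma^2.$$

This contradicts the choice of the sequence. ∎

## 7. An exact criterion for a strong minimum and persistence of the degeneracy

In this section no strict inequality is imposed on $\Omega$. We use the fact that $BV$ is a Banach algebra. By Taylor's formula with integral remainder, composition with a $C^3$ function is a $C^1$ map of $BV$. In particular, $H_z$ and $H_u$ are $C^1$ maps from $BV\times BV$ to $BV$. We also write $A_i$ for the operator associated with the form $A_i$.

**Lemma 7.1.** *Under (H1) and (H2), each $A_i$ is an isomorphism of $BV(I,\mathbb R^n)$.*

**Proof.** We use the standard Neumann series argument for difference operators. Extend $A_i$ to an operator $A$ on $L^2(\mathbb R)$ that is the identity outside $I$. It is a finite sum of translations by $h_j-h_l$, multiplied by matrices of bounded variation. By Lemma 2.2 it is positive definite. For a suitable $\alpha>0$, the operator $B=1-\alpha A$ therefore has norm $\theta<1$.

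The operator $B^\nu$ involves at most $(2\nu+1)^m$ distinct translations. Testing it on functions supported in intervals shorter than the gaps between these translations shows that each coefficient has supremum norm at most $\theta^\nu$. Hence $A^{-1}=\alpha\sum_\nu B^\nu$ converges as an operator on both $L^1$ and $L^\infty$.

Let $Ay=v\in BV$. Translating this equation by $\tau$ gives

$$\|A(y(\cdot+\tau)-y)\|_1\le C|\tau|\big(\|v\|_{BV}+\|y\|_\infty\big).$$

Thus $\|y(\cdot+\tau)-y\|_1\le C|\tau|\,\|v\|_{BV}$, which bounds the variation of $y$. ∎

An *$\varepsilon$-perturbation* of $E$ is a functional $E^*(u)=\int_Ie^*(t,u[t])\,dt$ with

$$e^*(t,U)=L^*(t,X^*(t),V^*(t)+U)-c^*(t)-b^*(t)U.$$

Here $L^*-L$ and its derivatives up to order four are bounded by $\varepsilon$. The functions $X^*,V^*,c^*,b^*$ are within $\varepsilon$ in $BV$ of $\bar x[\cdot],\dot{\bar x}[\cdot],\bar L,\bar L_V$, respectively.

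**Lemma 7.2.** *Assume (H1), (H2) and (D), and let $\varepsilon$ be sufficiently small. Let $u_i^*$ be critical points of an $\varepsilon$-perturbation $E^*$, with $\|u_i^*-\eta_i\|_{BV}\le\varepsilon$. For every $u\in L^\infty$ and its nearest labelling $\sigma$,*

$$E^*(u)\ge\sum_i\lambda_i(\sigma)E^*(u_i^*)+\frac{c_0}2N(\sigma,u-u^*_\sigma). \tag{7.1}$$

**Proof.** Put $w=u-u_\sigma^*$, $N=N(\sigma,w)$ and $u'=\eta_\sigma+w$. For $\varepsilon\le d/4$, the labelling is adapted to $u'$, so $E(u')\ge c_0N$. Define

$$R_i(t,W)=e^*(t,u_i^*[t]+W)-\ell(t,0,\eta_i[t]+W).$$

Then $\|R_i(\cdot,0)\|_{BV}\le C\varepsilon$, and the first two derivatives of $R_i$ in $W$ are $O(\varepsilon)$ for $|W|\le1$. On $Y$, the integrands of $E^*(u)$ and $E(u')$ differ by at most $C\varepsilon(1+|w[t]|^p)$, by (1.3). Taylor's formula and (2.3) give

$$E^*(u)-E(u')=\sum_i\int_I\chi_iR_i(t,0)\,dt+\sum_i\int_I\partial_WR_i(t,0)\,(\chi_iw)[t]\,dt+O(\varepsilon N).$$

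The second sum vanishes, because $u_i^*$ and $\eta_i$ are critical points of $E^*$ and $E$. By (2.2) and Lemma 3.2, the first sum equals $\sum_i\lambda_i(\sigma)E^*(u_i^*)+O(\varepsilon P)$. For small $\varepsilon$, this proves (7.1). ∎

**Theorem 7.1.** *Assume (H1), (H2) and (D). The extremal $\bar x$ is a strong local minimum in problem (1.1), (1.2) if and only if condition (R) holds.*

**Proof.** Necessity is Theorem 5.1(i). Assume (R). As noted in the proof of that theorem, (4.1) follows.

Suppose that there are variations $z$ with $\|z\|_\infty\to0$ and $\Delta S(z)<0$. Let $\sigma$ be the nearest labelling of $u=\dot z$, and put $\lambda=\lambda(\sigma)$. By (2.6), $N(\sigma,u-\eta_\sigma)\to0$. By Lemmas 3.2 and 4.2, we may assume that $\lambda\to\bar\lambda\in\Lambda$. We shall construct mixtures, covered by (R), whose costs do not exceed $\Delta S(z)$.

*Step 1: construction of the mixture.* Fix a large number $K$. For unknowns $(u_0^*,\dots,u_k^*,\psi_0)\in BV^{k+1}\times\mathbb R^n$, put

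$$z^*(t)=\int_0^t\sum_i\lambda_iu_i^*,\qquad D_i^*=H_z(z^*,u_i^*),$$

$$\psi(t)=\psi_0+\int_0^t\Big\{\sum_i\lambda_iD_i^*+K(z^*-z)\Big\}.$$

Consider the system

$$H_u(z^*,u_i^*)=\psi\quad(i=0,\dots,k),\qquad z^*(T)=0, \tag{7.2}$$

with parameters $(\lambda,z)\in\mathbb R^{k+1}\times C(I,\mathbb R^n)$. At $(\bar\lambda,0)$ it has the solution $u_i^*=\eta_i$, $\psi_0=0$, by (4.1).

The linearization at this solution is a compact perturbation of the isomorphism $(y_0,\dots,y_k,b)\mapsto(A_0y_0,\dots,A_ky_k,b)$. Indeed, the remaining terms are bounded from $(L^1)^{k+1}\times\mathbb R^n$ into $BV^{k+1}\times\mathbb R^n$, and $BV$ embeds compactly in $L^1$.

Let $(y,b)$ lie in the kernel, and put $\xi(t)=\int_0^t\sum_i\bar\lambda_iy_i$. Then $\xi(T)=0$. Multiply the $i$th linearized equation by $\bar\lambda_iy_i$, sum over $i$, and integrate the term coming from $\psi$ by parts. This gives

$$\sum_i\bar\lambda_iQ_i(\xi,y_i)+K\|\xi\|_2^2=0.$$

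By Lemma 2.2, $Q_i(\xi,y_i)\ge c_0\|y_i\|_2^2-C\|\xi\|_2^2$. For $K>C$, it follows that $\xi=0$, and that $y_i=0$ whenever $\bar\lambda_i>0$. The linearized equations reduce to $A_iy_i=b$ for all $i$. Hence $b=0$ and all $y_i$ vanish.

The linearization is therefore invertible. By the implicit function theorem, (7.2) has solutions along our sequence such that $u_i^*\to\eta_i$, $z^*\to0$ and $\psi\to0$ in $BV$. By (R), eventually

$$\Phi^*:=\Phi(\lambda,u_0^*,\dots,u_k^*)\ge0.$$

*Step 2: comparison of the velocities.* Put $\zeta=z-z^*$, $w=u-u_\sigma^*$ and $N=N(\sigma,w)$. Then $\|\zeta\|_\infty\to0$ and $N\to0$. The functional

$$E^*(v)=H(z^*,v)-\int_I\psi\cdot v\,dt$$

is an $o(1)$-perturbation of $E$, and the $u_i^*$ are its critical points by (7.2). Lemma 7.2 and integration by parts give

$$H(z^*,u)\ge\Phi^*+\int_I\psi\cdot\dot\zeta+\frac{c_0}2N=\Phi^*-\sum_i\lambda_i\int_ID_i^*\cdot\zeta+K\|\zeta\|_2^2+\frac{c_0}2N. \tag{7.3}$$

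*Step 3: comparison of the trajectories.* Expand in $\zeta$ outside $Y$, and use (1.3) and (2.3) on $Y$. We obtain

$$H(z,u)-H(z^*,u)\ge\sum_i\int_I\chi_iD_i^*\cdot\zeta-C_1\big(\|\zeta\|_2\|w\|_2+\|\zeta\|_2^2\big)-C\|\zeta\|_\infty N. \tag{7.4}$$

The constant $C_1$ does not depend on $K$, since outside $Y$ the arguments of $\ell$ eventually lie in a fixed bounded set.

We have $\dot\zeta=\sum_lf_lu_l^*+w$. Under (D), Lemmas 3.1 and 3.2 give $a_{il}=o(P)$, $\beta_1=o(P)$ and $\beta=O(P)$. Lemma 4.1 therefore yields

$$\sum_i\int_If_iD_i^*\cdot\zeta=o(P).$$

Adding (7.3) and (7.4), we find that eventually

$$\Delta S(z)\ge\Phi^*+\frac{c_0}4N-C_1\|\zeta\|_2\sqrt N+(K-C_1)\|\zeta\|_2^2.$$

If $K\ge C_1+C_1^2/c_0$, the right side is at least $\Phi^*\ge0$. This contradiction proves the theorem. ∎

Without delays, degeneracy on an interval requires an identity in $t$. Under (D), finitely many scalar equations suffice to preserve it.

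**Theorem 7.2.** *Assume (H1) with $J=I$, (H2) and (D). Let $L^*-L$ be sufficiently small in the uniform $C^4$ norm, and let $x^*$ be an extremal for $L^*$ with $\|\dot x^*-\dot{\bar x}\|_{BV}$ sufficiently small. Let $E^*$ be the functional (1.4) for $L^*$ and $x^*$.*

*(i) Near each $\eta_i$ in $BV$, the functional $E^*$ has exactly one critical point $\eta_i^*$, and $\eta_0^*=0$.*

*(ii) The Weierstrass condition $E^*\ge0$ holds if and only if the numbers $e_i=E^*(\eta_i^*)$, $i=1,\dots,k$, are nonnegative.*

*(iii) In that case, the zeros of $E^*$ are exactly the $\eta_i^*$ with $e_i=0$, including $\eta_0^*$. These wells again satisfy (H1) with $J=I$, and (H2).*

**Proof.** Part (i) follows from Lemma 7.1 and the implicit function theorem, since zero is always a critical point. Part (ii) follows from (7.1).

Suppose that all $e_i\ge0$. If $E^*(u)=0$, then (7.1) gives $P=0$ and $u=\eta^*_\sigma$. By (3.1), $\sigma$ is constant, which identifies the zeros. Their separation is preserved because $\eta_i^*-\eta_i$ is uniformly small.

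For arbitrary $u$, put $w=u-\eta^*_\sigma$ and $\rho^*(t)=\min_{e_i=0}|u[t]-\eta_i^*[t]|$. Always $\rho^*\le C+|w[t]|$. If $t\notin Y$ and $e_{\sigma(t)}=0$, then $\rho^*\le|w[t]|$. Hence, by (7.1),

$$\int_I\big((\rho^*)^2+(\rho^*)^p\big)\,dt\le C\Big(N+\sum_{e_i>0}\lambda_i(\sigma)\Big)\le C'E^*(u).$$

This is (H2). ∎

## 8. Examples and discussion

Both examples have autonomous polynomial integrands. Take any delays and any $T\ge1+h_m$. Choose distinct constant vectors $\eta_0=0,\eta_1,\dots,\eta_k,\xi$. Put $\varphi(t)=t\xi$, $x_T=0$, and

$$W(v)=\prod_{i=0}^k|v-\eta_i|^2,\qquad \Gamma(V)=\sum_{j=1}^m|V_j-\xi|^2\,|V_0-V_j|^2.$$

In the examples, $\bar x=0$ on $I$ is an extremal, and for certain $a,b>0$,

$$E(u)=a\int_IW(u)\,dt+b\sum_{j=1}^m\int_{h_j}^T|u(t-h_j)-\xi|^2\,|u(t)-u(t-h_j)|^2dt.$$

Condition (H1) holds with $J=I$. To check (H2) with $p=2k+2$, consider

$$\sum_{h_j\le t}W(u(t-h_j))+\Gamma(\dot{\bar x}[t]+u[t])$$

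as a function of $u[t]$. It vanishes only at the points $\eta_i[t]$, grows at least quadratically near them, and has order $p$ at infinity. It therefore dominates a multiple of $\rho^2+\rho^p$, and its integral is at most $CE(u)$.

For a critical triple, and for a mixture with $u_i=\eta_i+y_i$, the derivative $\dot z$ equals $\sum\lambda_iy_i$ minus its mean. Thus

$$\|\dot z\|_2^2\le\sum_i\lambda_i\|y_i\|_2^2. \tag{8.1}$$

**Example 8.1.** Let $n=2$, $\eta_1=(1,0)$, $\eta_2=(0,1)$, $\eta_3=(-1,-1)$, and

$$L=W(V_0)+\Gamma(V)+\omega\det(X_0,V_0)+\omega^2|X_0|^2,\qquad\omega\in\mathbb R.$$

Near each well, $W(v)\ge|v-\eta_i|^2$. By (8.1), mixtures near the wells satisfy

$$\Phi\ge\|\dot z\|_2^2-|\omega|\,\|z\|_2\|\dot z\|_2+\omega^2\|z\|_2^2\ge\tfrac34\|\dot z\|_2^2.$$

In the same way $\Omega\ge\frac32\|\dot z\|_2^2$. Hence (R) and conditions (a), (b) of Theorem 6.1 hold for every $\omega$.

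All indices belong to $\mathcal A$, and $G_{il}=-2\omega T\det(\eta_i,\eta_l)$. The constants $C^*$ and $c_*$ do not depend on $\omega$. Theorems 5.1 and 6.1 give the following conclusions.

| Arithmetic | Example of delays | $\bar x$ is a strong local minimum |
|---|---|---|
| $\kappa_1=0$ | $(1,e)$ | for no $\omega\ne0$ |
| $0<\kappa_1<\infty$ | $(1,\sqrt2)$ | for small $\lvert\omega\rvert$, but not for large $\lvert\omega\rvert$ |
| $\kappa_1=\infty$ | $(1,\sqrt2,\sqrt3)$ | for every $\omega$ |

The conclusion of Theorem 7.1 therefore fails whenever $\kappa_1<\infty$. In particular, it fails for every system of one or two delays, and $s=1$ cannot be allowed in (D).

**Example 8.2.** Let $n=1$, $\eta_1=1$, $\eta_2=-1$, $\xi=2$, and

$$L=T^2W(V_0)+b\,\Gamma(V)-X_0^2.$$

All $D_i$ vanish. Since $W''\ge2$ at the wells, (8.1) gives $\Omega\ge2T^2\|\dot z\|_2^2-2\|z\|_2^2>0$ for $z\not\equiv0$. Thus conditions (a)–(c) of Theorem 6.1 hold for every $b>0$.

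The variations

$$z_q(t)=q^{-1}\big\{\operatorname{dist}(q(t-T/2),\mathbb Z)-\operatorname{dist}(qT/2,\mathbb Z)\big\}$$

tend uniformly to zero and have derivative $\pm1$. Their mean square over each complete period is at least $1/(48q^2)$. Therefore

$$\Delta S(z_q)\le Cb\,\delta(q)-\frac{T-1}{48q^2},$$

with $C$ independent of $b$. If $\kappa_2<\infty$ and $b$ is small, the right side is negative for infinitely many $q$. Hence conditions (a)–(c) are sufficient for all problems satisfying (H1) and (H2) *if and only if* $\kappa_2=\infty$.

These results compare with [1] as follows.

(a) Under (H1), (H2) and $\kappa_1=\infty$, the equality of [1] in its vector form (4.1), together with positivity of $\Omega$, is a complete test for a strong minimum with quadratic growth.

(b) For almost every pair of delays, the test remains complete after adding the finitely many equalities $G_{il}=0$, $i,l\in\mathcal A$.

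(c) For one delay, or for commensurable delays, Theorem 5.1 applies, but Examples 8.1 and 8.2 show that neither criterion is sufficient.

Two questions are left open. When $0<\kappa_1<\infty$, we have not determined the exact bound on $G$ between $c_*\kappa_1$ and $C^*\kappa_1$. We also have no criterion for a continuum of wells, which (H2) excludes.
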